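\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{eg}{Example}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{Orders of Magnitude of Kendall Tau Code Sizes and of Their Semidefinite Programming Bound Near the Plotkin Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim and Hagiwara formulated a semidefinite programming (SDP) bound for permutation codes in the Kendall tau metric, and asked how far it can lead. We study length $n$ and minimum distance $n(n-1)/4-j$, where $j\ge0$ goes up to about $n^{3/2}/6$, one standard deviation of the distance. For fixed $0<\alpha<1$ and all large $n$, the optimal code size is $\Theta(n)$ if $j\le(1-\alpha)n^{4/3}/6$, and $\Theta(j)$ if $(1+\alpha)n^{4/3}/6\le j\le(1-\alpha)n^{3/2}/6$. The SDP bound is $\Theta(n+j)$ in both ranges. It is therefore tight up to a constant just above the threshold $n^{4/3}/6$, and too large by a factor of order $n^{1/3}$ just below it. When $n$ is a power of $4$, the optimal size jumps again at $j\sim n^{3/2}/6$. There we obtain codes with $n^2$ words, which are asymptotically optimal among codes closed under reversal, and within a factor $9/4+o(1)$ of optimal among all codes. The codes at both thresholds come from a randomized map that turns words with small inner product $h$ into permutations at distance about $n(n-1)/4-nh/6$.
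\end{abstract}

\section{Introduction}

Rank modulation stores data in the relative order of $n$ memory cells, and its errors are measured by the Kendall tau metric~\cite{JSB}. The basic problem is to find the largest size of a permutation code with minimum distance $\dmin$. Barg and Mazumdar~\cite{BM} found this size up to a constant factor when $\dmin$ is fixed, and found its logarithm up to $o(n\log n)$ in general. The latter estimate says little when $\dmin$ is comparable to the diameter $N=n(n-1)/2$.

Lim and Hagiwara~\cite{LH} brought Delsarte's method to this problem. Using coherent configurations, they obtained a semidefinite programming (SDP) bound, found it to be tight in several cases with $n\le5$, and left open how strong it is for large $n$. Later bounds~\cite{BE,WZYG,Abd,Abiad} mainly concern small distances, small lengths, or distances above the Plotkin point $N/2$.

This paper treats $\dmin=N/2-j$ with $j\ge0$. Here the Hamming and Singleton bounds are at least exponential in $n$ when $j=o(n^2)$. The isometric embedding into $\{0,1\}^N$, see~\cite{BM}, gives the bound $2N$ at $j=0$, but the known binary bounds for length $N$ stop being polynomial once $j/n\to\infty$, see~\cite{PMP}. We know of no earlier polynomial upper bound in that range.

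We determine, up to constant factors, both the optimal code size and the SDP bound for $j\le(1-\alpha)n^{3/2}/6$, where $\alpha>0$ is any fixed number. For the code size we exclude the window $(1\pm\alpha)n^{4/3}/6$, across which it jumps by a factor of order $n^{1/3}$. For $n=4^k$ we locate a second jump at $n^{3/2}/6$. Table~\ref{tab} summarizes the results.

The picture resembles that for binary codes of length $n$ and distance $(n-h)/2$. These have size $O(n)$ for $h=o(n^{1/3})$, as shown by Balla~\cite{Balla}. Sidelnikov's codes~\cite{Sid} have about $n^{4/3}$ words at $h\sim n^{1/3}$, and Kerdock's codes~\cite{Ker} have $n^2$ words at $h=\sqrt n$. We show that the same thresholds occur for permutations, under the scaling $j=nh/6$. For upper bounds, the factor $1/6$ comes from comparing Kendall's correlation with Spearman's. The main difficulty is to reach the same factor by a construction, since any constant loss would miss both thresholds. This is done in Theorem~\ref{thm:transfer}.

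\begin{table}[h]
\centering
\caption{Results for $\dmin=N/2-j$, with $0<\alpha<1$ fixed and $n$ large}
\label{tab}
\begin{tabular}{llcc}
\toprule
Range of $j$ & Lengths & Optimal code size & SDP bound\\
\midrule
$0\le j\le(1-\alpha)n^{4/3}/6$ & all & $\Theta(n)$ & $\Theta(n+j)$\\
$(1+\alpha)n^{4/3}/6\le j\le(1-\alpha)n^{3/2}/6$ & all & $\Theta(j)$ & $\Theta(j)$\\
$n(\log n)^{C}\le j-n^{3/2}/6\le n^{1+o(1)}$ & $n=4^k$ & $\Theta(n^2)$\,$^\dagger$ & --\\
\bottomrule
\end{tabular}\\[3pt]
$^\dagger$Equal to $(1+o(1))n^2$ for codes closed under reversal. Here $C$ is an absolute constant.
\end{table}

\section{Background}

\subsection{Optimal Code Size Problem and the SDP}

We view $x$ in the symmetric group $\Sym_n$ as the list $x(1),\dots,x(n)$, so that symbol $a$ has rank $x^{-1}(a)$. The \textbf{Kendall tau distance} $\dist(x,y)$ counts the pairs of symbols that $x$ and $y$ list in opposite orders. The \textbf{reversal} of $x$ is $xw_0$, where $w_0(i)=n+1-i$. It satisfies $\dist(xw_0,y)=N-\dist(x,y)$.

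\begin{defn}[Optimal code size]
For real $0\le j<N/2$, a \textbf{code with gap $j$} is a set $\V\subseteq\Sym_n$ whose distinct elements are at distance at least $N/2-j$. Let $\mu_j$ be the largest size of such a code, and $\mu_j^{\pm}$ the largest size of one that is closed under reversal.
\end{defn}

The dual problem of~\cite{LH} ranges over the span of the symmetrized adjacency matrices of their length coherent configuration. This span consists of the symmetric real matrices $F$, indexed by $\Sym_n$, with $F(gx,gy)=F(xw_0,yw_0)=F(x,y)$ for all $g,x,y$. We call these matrices \textbf{invariant}. Let $J$ be the all-ones matrix, and write PSD for positive semidefinite.

\begin{defn}[SDP bound, c.f.~\cite{LH}]\label{def:sdp}
Let $\vartheta_j$ be the infimum of the common diagonal entry of $F$, over all invariant $F$ such that $F-J$ is PSD and $F(x,y)\le0$ whenever $\dist(x,y)\ge N/2-j$.
\end{defn}

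Summing $F-J$ over pairs of codewords gives $\mu_j\le\vartheta_j$. Both quantities are nondecreasing in $j$.

\subsection{Kendall and Spearman Correlations}

Put $D=n-1$ and $\kappa=2/3$. Let $k_x\in\Real^N$ be the unit vector with entries $N^{-1/2}\sgn(x^{-1}(a)-x^{-1}(b))$, for $a<b$. Let $r_x$ be the unit vector in the direction of $(2x^{-1}(a)-n-1)_{a=1}^n$. It lies in the $D$-dimensional space of vectors with sum zero. The \textbf{Kendall} and \textbf{Spearman correlations} are
\[
\tau(x,y)=\ip{k_x,k_y}=1-\frac{2\dist(x,y)}{N},\qquad \rho(x,y)=\ip{r_x,r_y}.
\]
Both matrices are invariant and PSD. Set
\[
\eps=\frac{2j}{N},\qquad \sigma=\frac{n\sqrt{n-1}}{6},\qquad \eps_0=\frac{2\sigma}{N}=\frac{\kappa}{\sqrt D}.
\]
A code has gap $j$ exactly when $\tau\le\eps$ on its distinct pairs. The distance between two random permutations has mean $N/2$ and standard deviation $(1+o(1))\sigma$.

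Products and powers of $\tau$, $\rho$ and the matrices derived from them are \emph{entrywise}, and a constant $b$ stands for $bJ$. Entrywise products of PSD matrices are PSD. Part i) below expresses the classical fact that Kendall's statistic projects onto Spearman's, see~\cite{HS}.

\begin{lem}\label{lem:psd}
The following hold.
\begin{itemize}
\item[i)] $Q=\tau-\kappa\rho$ is PSD. For each $x$ there is a vector $w$ with $\|w\|^2\le3/2$ and $\ip{w,k_y}=\rho(x,y)$ for all $y$.
\item[ii)] $X=\rho^2-1/D$ is PSD, and has rank less than $n^2/2$.
\item[iii)] $Z=\tau^2-\eps_0^2$ is the sum of the PSD matrices $\kappa^2X$, $2\kappa\rho Q$ and $Q^2$.
\end{itemize}
\end{lem}

All proofs are in the appendix.

\section{Upper Bounds}

Our dual solution is Levenshtein's cubic polynomial for spherical codes~\cite{Lev}, with $\tau$ in its linear factor and $\rho$ in its squared factor. It is not a function of the Kendall distance alone, so it uses the finer partition given by the coherent configuration.

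\begin{pro}\label{pro:cubic}
For all $n\ge2$ and $0<j<\sigma$,
\[
\mu_j\le\vartheta_j\le\frac{(n+6j)^2}{4j\,(1-j^2/\sigma^2)}.
\]
\end{pro}

\begin{eg}
Take $n=11$ and $\dmin=24$, so that $j=7/2$. Proposition~\ref{pro:cubic} bounds the code size by $115$. The Hamming bound is $201$.
\end{eg}

The next two bounds also use triples and ranks, and do not come from the SDP. The first builds on Balla's argument for spherical codes~\cite{Balla}.

\begin{pro}\label{pro:linear}
Fix $0<\alpha<1$. If $n$ is large and $0\le j\le(1-\alpha)n^{4/3}/6$, then $\mu_j\le4n/\alpha$.
\end{pro}

The second is an approximate version of Gerzon's dimension count for equiangular lines. The new issue is that a code constrains $\tau$, whereas the matrix of small rank is built from $\rho$.

\begin{pro}\label{pro:quad}
Let $j=\sigma+\nu n$ with $\nu\ge0$, and let $n\to\infty$.
\begin{itemize}
\item[i)] If $\nu=o(n^{1/4})$, then $\mu_j\le(9/4+o(1))n^2$.
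\item[ii)] If $\nu\le n^{o(1)}$, then $\mu_j^{\pm}\le(1+o(1))n^2$.
\end{itemize}
\end{pro}

\section{Constructions and Optimal Code Sizes}

\subsection{From Words to Permutations}

A simple way to encode bits is to add each new symbol at one of the two ends of a list. This is the quantization of inversion vectors used in~\cite{MBZ}. After balancing the weights of the bits, it gives the following.

\begin{lem}\label{lem:comb}
For $1\le m\le n/2$ there is a map $\phi:\{\pm1\}^m\to\Sym_n$ with $N\tau(\phi(c),\phi(c'))\le\lfloor N/m\rfloor\ip{c,c'}+m$ for all $c,c'$.
\end{lem}

This map carries at most $n/2$ bits, and turns an inner product $h$ into a gap of about $nh/2$ at best. To meet the upper bounds we need about $n$ bits and a gap of $nh/6$.

The idea is to rotate the words so that their entries become uniformly distributed, and then to sort the entries. A sum $\sum_k\pm2^{-k}$ with random signs is uniform on $[-1,1]$. If $\Gamma_1,\Gamma_2,\dots$ are anticommuting symmetric signed permutation matrices, then $\sum_k2^{-k}\Gamma_k$ forms such sums and is a multiple of an orthogonal matrix. Rotations with dyadic entries were used by Steinberg and Lin~\cite{SL} to build Latin hypercubes with zero Spearman correlations. We must handle many more than $n$ words, and must control the Kendall distance, which is not an inner product of rank vectors.

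\begin{thm}[Transfer]\label{thm:transfer}
There is an absolute constant $C_0$ such that the following holds for every fixed $A>0$ and all large $n$. Let $4^{L-1}<n\le4^L$. Let $m\in[n/2,n]$ be a multiple of $2^L$, and put $p=n-m$. Let $\C\subseteq\{0,\pm1\}^m$ have at most $n^A$ words, each with at most $z\le n/8$ zero entries. Then there is a map $\phi:\C\to\Sym_n$ such that, for all distinct $c,c'\in\C$ and $h=\ip{c,c'}$,
\begin{equation}\label{eq:transfer}
\Big|\dist(\phi(c),\phi(c'))-\frac N2+\frac{nh}{6}\Big|\le(\log n)^{C_0}\Big[(|h|+\sqrt n)(|h|+\sqrt n+z)+p\,(|h|+\sqrt z+\sqrt p)\Big].
\end{equation}
\end{thm}

When $z=p=0$, the error is $h^2+n$ up to logarithms. The parameters $z$ and $p$ allow us to reach the first threshold for every large $n$. The theorem also has a general consequence.

\begin{cor}\label{cor}
Fix $A>0$ and let $m\to\infty$. Let $\C\subseteq\{\pm1\}^m$ have at most $m^A$ words, with pairwise inner products at most $h_0$, where $\sqrt m\le h_0\le m^{2/3}$. Then for some $n\in[m,m+2\sqrt m]$ there is a code in $\Sym_n$ with gap $(1+o(1))nh_0/6$ and at least $\#\C/(\log n)^{O(1)}$ words.
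\end{cor}

Besides the Kerdock codes, we use two families built from the norm form of $\F_{q^2}$. They are variants of the codes of Sidelnikov and Kasami (see~\cite{Sid,Lev}), and we claim no novelty for them.

\begin{lem}\label{lem:words}
\begin{itemize}
\item[i)] For each odd prime $q$ there are $q^4$ words in $\{0,\pm1\}^{q^3}$, each with $q^2$ zeros, whose pairwise inner products lie in $\{q,\,0,\,q-q^2,\,-q^2\}$.
\item[ii)] For powers of two $2\le r\le q$ there are $q^3r$ words in $\{\pm1\}^{q^2(r-1)}$ whose pairwise inner products are at most $q$.
\end{itemize}
\end{lem}

\subsection{Main Theorems}

\begin{thm}[Optimal code size]\label{thm:main}
Fix $0<\alpha<1$. For all large $n$,
\begin{align*}
n/4&\le\mu_j\le4n/\alpha &&\text{if }\ 0\le j\le(1-\alpha)n^{4/3}/6,\\
j/64&\le\mu_j\le10j/\alpha &&\text{if }\ (1+\alpha)n^{4/3}/6\le j\le(1-\alpha)n^{3/2}/6.
\end{align*}
\end{thm}

\begin{thm}[Value of the SDP]\label{thm:sdp}
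Fix $0<\alpha<1$. For all large $n$ and $0\le j\le(1-\alpha)n^{3/2}/6$,
\[
(n+j)/68\le\vartheta_j\le36(n+j)/\alpha.
\]
\end{thm}

Thus $\vartheta_j/\mu_j$ is bounded in the second range of Theorem~\ref{thm:main}, and has order $1+j/n$ in the first. No dual solution detects the jump at $n^{4/3}/6$.

\begin{thm}[Second threshold]\label{thm:kerdock}
There is an absolute constant $C$ with the following property. Let $n\to\infty$ through powers of $4$, and let $j=\sigma+\nu n\ge0$.
\begin{itemize}
\item[i)] If $\nu\to-\infty$, then $\mu_j=o(n^2)$.
\item[ii)] If $(\log n)^C\le\nu=o(n^{1/4})$, then $n^2\le\mu_j\le(9/4+o(1))n^2$.
\item[iii)] If $(\log n)^C\le\nu\le n^{o(1)}$, then $\mu_j^\pm=(1+o(1))n^2$.
\end{itemize}
\end{thm}

\section{Conclusion \& Future Directions}

For gaps below one standard deviation, and away from the two thresholds, we have found the orders of magnitude of the optimal code size and of the SDP bound.

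Several questions remain. We have an exact leading constant only for codes closed under reversal, and do not know whether $9/4$ in Theorem~\ref{thm:kerdock} can be replaced by $1$. The second jump is proved only for the lengths of Kerdock codes. The map in Theorem~\ref{thm:transfer} is random, and an explicit version would be useful. Finally, for larger multiples of $\sigma$, Corollary~\ref{cor} shows that any upper bound for permutations implies one for binary codes with $h$ of order $\sqrt n$, where the known bounds do not match~\cite{PMP}.

\appendix

Throughout, $\sum F$ is the sum of all entries of $F$ on the code under discussion, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

\subsection{Correlation matrices}

\begin{proof}[Proof of Lemma~\ref{lem:psd}]
The map $G:u\mapsto n^{-1/2}(u_a-u_b)_{a<b}$ is an isometry on vectors with sum zero. Its adjoint satisfies
\[
G^Tk_x=(nN)^{-1/2}\big(2x^{-1}(a)-n-1\big)_a=\sqrt{\kappa_n}\,r_x,\qquad \kappa_n=\frac{2(n+1)}{3n}\ge\kappa.
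\]
So $\tau-\kappa_n\rho$ is the Gram matrix of the components of the $k_x$ orthogonal to the image of $G$. This gives i), with $w=Gr_x/\sqrt{\kappa_n}$. Next, $X$ is the Gram matrix of the symmetric operators $r_xr_x^T-I/D$ on a $D$-dimensional space. This gives ii). Part iii) follows by expanding $(\kappa\rho+Q)^2$.
\end{proof}

We also need a standard form of Bessel's inequality.

\begin{lem}\label{lem:bessel}
Let $\eps\ge0$ and $\eta>0$. Let $u_y$ be finitely many unit vectors with pairwise inner products at most $\eps$, and suppose $a_y=\ip{w,u_y}\ge\eta$ for all $y$. Then
\[
\big(1-\eps\|w\|^2/\eta^2\big)\sum_ya_y^2\le\|w\|^2.
\]
If the pairwise inner products lie in $[-\eps,\eps]$, it suffices to assume $|a_y|\ge\eta$.
\end{lem}

\begin{proof}
With $S=\sum a_y^2$, we have $S^2\le\|w\|^2\|\sum a_yu_y\|^2\le\|w\|^2\big(S+\eps(\sum|a_y|)^2\big)$, and $\sum|a_y|\le S/\eta$.
\end{proof}

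\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{pro:cubic}]
Put $s=\eps/\kappa=6j/(nD)$ and $b=1/(Ds)$. Since $Ds^2=j^2/\sigma^2<1$, we have $b>s$. The invariant matrix $F=(\tau-\eps)(\rho+b)^2$ is nonpositive wherever $\tau\le\eps$. From $(\rho-s)(\rho+b)=X+(b-s)\rho$ we obtain
\[
F=Q(\rho+b)^2+\kappa X(\rho+b)+\kappa(b-s)(X+b\rho)+\kappa(b-s)/D.
\]
The first three terms are PSD. Dividing $F$ by the last term therefore gives a feasible solution, and
\[
\vartheta_j\le\frac{D(1+b)^2}{\kappa(b-s)}=\frac{3(1+Ds)^2}{2s(1-Ds^2)}=\frac Dn\cdot\frac{(n+6j)^2}{4j(1-j^2/\sigma^2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:linear}]
Take a code with gap $j$ and $M$ words. Put
\[
B_{xy}=\max(-\tau(x,y),0),\qquad t_x=\sum_yB_{xy},\qquad v_x=\sum_yB_{xy}k_y.
\]
Since $\sum\tau\ge0$, the average of $t_x$ is at most $1+\eps M$. Since $\sum_yB_{xy}^2=-\ip{k_x,v_x}\le\|v_x\|$, we have $\|v_x\|^2\le\|v_x\|+\eps t_x^2$. Hence $\|v_x\|\le1+\sqrt\eps\,t_x$.

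As $Q$ is PSD, $\|\sum_yB_{xy}r_y\|\le\kappa^{-1/2}\|v_x\|$. Separating the diagonal, positive and negative entries of $\tau$ now gives
\[
\sum_y\tau(x,y)\rho(x,y)\le1+\eps\sum_y|\rho(x,y)|+\kappa^{-1/2}(1+\sqrt\eps\,t_x).
\]
Let $W=M^{-1}\sum\rho^2$. By Lemma~\ref{lem:psd}, $M\le DW$ and $\sum\tau\rho\ge\kappa MW$. Averaging over $x$ and using Cauchy--Schwarz,
\[
\kappa W\le1+\eps\sqrt{MW}+\kappa^{-1/2}(1+\sqrt\eps+\eps^{3/2}M).
\]
Substitute $M\le DW$ and $\eps=\kappa s$ to get
\[
\kappa W\big(1-s\sqrt D-s^{3/2}D\big)\le1+\kappa^{-1/2}(1+\sqrt\eps).
\]
Here $s\le(1-\alpha+o(1))n^{-2/3}$, so the factor in parentheses on the left is at least $\alpha-o(1)$. Since $\frac32(1+\sqrt{3/2})<4$, we conclude that $M\le DW\le4n/\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:quad}, part i)]
By passing to a subcode, it suffices to treat codes with $M\le3n^2$ words. The matrix $P=Z(\tau+\eps_0)=(\tau-\eps_0)(\tau+\eps_0)^2$ is PSD, so $\sum P\ge0$. Its diagonal entries are bounded. Since $\eps-\eps_0=4\nu/D$, its positive off-diagonal entries are $O(\nu/n^2)$. Hence
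\[
\sum|P|=O((1+\nu)M)=o(n^{1/4}M).
\]
Choose $\eta$ with $\eta n^{1/4}\to\infty$ and $\eta\sum|P|=o(M)$. Write $Z=\Lambda+E$, where $\Lambda$ keeps the diagonal entries and those with $\tau\le-\eta$. On all other entries $Z^2=|\tau-\eps_0|\,|P|\le2\eta|P|$. Thus $\|E\|_{\mathrm F}^2=o(M)$.

The matrix $\Lambda$ is symmetric and nonnegative. By Lemma~\ref{lem:bessel} with $w=-k_x$, its row sums are at most $2+o(1)$, and so is its operator norm. Let $\Pi$ be the orthogonal projection onto the column space of $X$, restricted to the code. Lemma~\ref{lem:psd} gives, with ordinary matrix products inside the traces,
\[
\kappa^2(1-1/D)M=\kappa^2\Tr(\Pi X)\le\Tr(\Pi Z)\le(2+o(1))\frac{n^2}{2}+n\|E\|_{\mathrm F}.
\]
The last term is $o(n^2)$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:quad}, part ii)]
Keep one word from each pair $\{x,xw_0\}$. This leaves $M$ words with $|\tau|\le\eps$ on distinct pairs, and we must show $M\le(1/2+o(1))n^2$. We may assume $M\le n^2$.

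Choose $\lambda\to\infty$ with $\lambda=n^{o(1)}$ and $\eps^2-\eps_0^2\le\lambda n^{-3/2}$. Put $H=Q^2$. Since $Z-H$ is PSD, every nonnegative vector $f$ satisfies
\begin{equation}\label{eq:H}
f^THf\le f^TZf\le\|f\|_2^2+\lambda n^{-3/2}\|f\|_1^2.
\end{equation}
In particular $\sum H\le2\lambda\sqrt n\,M$. Deleting at most $2M/\lambda$ words, we may assume that all row sums of $H$ are at most $\lambda^2\sqrt n$. The preceding inequalities remain valid for the smaller set.

Off the diagonal we use the identity
\begin{equation}\label{eq:X}
\kappa^2X=Z-2\tau Q+H.
\end{equation}
Call a collection of entries \emph{negligible} if their squares sum to $o(M)$. The off-diagonal entries of $Z$ lie in $[-\eps_0^2,\lambda n^{-3/2}]$, and $\sum Z\ge0$. Hence $\sum|Z|\le4\lambda\sqrt n\,M$, and these entries, being $O(1/n)$, are negligible. So are the off-diagonal entries of $\tau Q$, since $\eps^2\sum H=o(M)$. We divide the off-diagonal entries of $H$ into three classes.

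\emph{Small entries}, with $H<\lambda^{-2}n^{-1/2}$. Their squares sum to at most $2M/\lambda$, so they are negligible.

\emph{Medium entries}, with $\lambda^{-2}n^{-1/2}\le H\le\lambda n^{-1/2}$. They form a graph with adjacency matrix $A$, maximum degree at most $\lambda^4n$, and average degree $d$, say. Let $f_x$ be the column of $A$ at $x$. Then $g_x=Af_x$ counts common neighbors with $x$. We have $\|f_x\|_2^2=\|f_x\|_1\le n^{1+o(1)}$ and $\|g_x\|_1\le n^{2+o(1)}$. By Cauchy--Schwarz for the PSD matrix $H$, and by~\eqref{eq:H},
\[
\|g_x\|_2^2=g_x^TAf_x\le\lambda^2\sqrt n\;g_x^THf_x\le n^{1+o(1)}\big(\|g_x\|_2+n^{5/4}\big).
\]
Hence $\|g_x\|_2\le n^{9/8+o(1)}$. On the other hand, $Q$ is a Gram matrix of vectors of norm at most $1$. So the neighborhood $Y$ of $x$ satisfies
\[
\Big(\sum_{y\in Y}|Q(x,y)|\Big)^2\le\sum_{y,y'\in Y}|Q(y,y')|.
\]
Summing over $x$, and using convexity on the left and Cauchy--Schwarz on the right,
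\[
Md^2\lambda^{-2}n^{-1/2}\le\sum_{y,y'}g_y(y')|Q(y,y')|\le\Big(\sum_y\|g_y\|_2^2\Big)^{1/2}\Big(\sum H\Big)^{1/2}\le Mn^{11/8+o(1)}.
\]
Thus $d\le n^{15/16+o(1)}$. The squares of the medium entries sum to at most $Md\lambda^2/n$, so these are negligible too.

\emph{Large entries}, with $H>\lambda n^{-1/2}$. Here $|\tau|=o(|Q|)$, so $H=(1+o(1))\kappa^2\rho^2$. Apply Lemma~\ref{lem:bessel}, with $w$ from Lemma~\ref{lem:psd} i), to $x$ together with all $y$ for which $H(x,y)$ is large. The corresponding values $\rho(x,y)^2$ sum to at most $3/2+o(1)$, and $y=x$ contributes $1$. So the large entries of $\kappa^{-2}H$ have row sums at most $1/2+o(1)$.

By~\eqref{eq:X} we can now write $X=\Lambda+E$ with $\|E\|_{\mathrm F}^2=o(M)$, where $\Lambda$ has diagonal $1-1/D$ and the large entries of $\kappa^{-2}H$ off the diagonal. By diagonal dominance, all eigenvalues of $\Lambda$ are at least $1/3$. Every $v$ in the kernel of $X$ thus has $\|Ev\|\ge\|v\|/3$, so this kernel has dimension at most $9\|E\|_{\mathrm F}^2=o(M)$. As $X$ has rank less than $n^2/2$, the claim follows.
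\end{proof}

\subsection{Transfer theorem}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
\emph{Step 1: the map.} Identify $m$ of the symbols with $\Omega=\F_2^L\times\{1,\dots,m/2^L\}$. For $i\in\Omega$, let $i_1,\dots,i_L$ be its bits, and let $i^{(k)}$ be obtained by flipping the $k$th bit. Define operators on $\Real^\Omega$ by
\[
(\Gamma_kv)(i)=(-1)^{i_1+\dots+i_{k-1}}\,v(i^{(k)}),\qquad R=\sum_{k=1}^L2^{-k}\Gamma_k.
\]
The $\Gamma_k$ are symmetric, square to the identity, and anticommute. Therefore
\begin{equation}\label{eq:iso}
\ip{Rv,Rv'}=\tfrac13(1-4^{-L})\ip{v,v'}.
\end{equation}
Choose a uniform bijection $\pi:\Omega\to\{1,\dots,m\}$, uniform signs $\omega_i$ for $i\in\Omega$, and for each word $c$ a uniform vector $\xi^c\in[-1,1]^\Omega$, all independently. Set
\[
v^c(i)=\omega_i\,c(\pi(i)),\qquad U^c=Rv^c+2^{-L}\xi^c.
\]
Almost surely the entries of $U^c$ are distinct, nonzero, and in $(-1,1)$. To form $\phi(c)$, list $\Omega$ in increasing order of $U^c$. Then insert the other $p$ symbols between the negative and the positive entries, in a uniformly random order chosen independently for each $c$.

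Fix distinct $c,c'$, and write $v,v',\xi,\xi',U,U'$ for their vectors. Sorting pairs of symbols by how many lie in $\Omega$, we get
\begin{equation}\label{eq:split}
N-2\dist(\phi(c),\phi(c'))=K+pT+K_0,
\end{equation}
where
\[
K=\sum_{\{i,i'\}\subseteq\Omega}\sgn(U_i-U_{i'})\sgn(U'_i-U'_{i'}),\qquad T=\sum_{i\in\Omega}\sgn U_i\,\sgn U'_i,
\]
and $K_0$ is the analogue of $K$ for two independent orders of $p$ symbols.

For a random variable $Y$, write $Y\lesssim B$ if $(\mathbb E|Y|^t)^{1/t}\le B(\log n)^{O(1)}$ for $t=O(\log n)$ and large $n$, with an absolute exponent. Such estimates can be added, and multiplied using Cauchy--Schwarz. By Markov's inequality with $t=(2A+1)\log n$, they give $|Y|\le B(\log n)^{O(1)}$ except with probability $n^{-2A-1}$. This suffices for a union bound over all pairs of words.

\emph{Step 2: linear statistics.} Call a coordinate \emph{exceptional} if $c$ or $c'$ vanishes there. Condition on the positions that $\pi$ assigns to these at most $2z$ coordinates. All estimates below are uniform in this conditioning. The other $m'\ge n/4$ coordinates are uniformly permuted, and on them the products $c(a)c'(a)=\pm1$ sum to $h$.

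The pair $(U_i,U'_i)$ reads $v$ and $v'$ only at the $L$ positions $i^{(1)},\dots,i^{(L)}$. Call $i$ \emph{clean} if none of these is exceptional. At most $2Lz$ symbols are not clean. For measurable $f,g:[-1,1]\to[-1,1]$ we claim:
\begin{itemize}
\item[a)] For any fixed $\Omega'\subseteq\Omega$, the sum $\sum_{i\in\Omega'}f(U_i)g(U'_i)$ differs from its mean by $\lesssim\sqrt{\#\Omega'}$.
\item[b)] $\mathbb E f(U_i)g(U'_i)\lesssim(|h|+1)/n$ if $f$ or $g$ is odd. The same holds if $i$ is clean and $f$ or $g$ has integral zero.
\end{itemize}

For a), the sum depends on $O(L\,\#\Omega')$ values of $\pi,\omega,\xi,\xi'$. Changing one value of $\omega$, $\xi$ or $\xi'$, or exchanging two values of $\pi$, affects at most $2L$ terms. Revealing the values one at a time thus gives a martingale with increments at most $4L$, and the Azuma--Hoeffding inequality applies.

For b), consider the products $c(a)c'(a)$ at the non-exceptional positions read by $i$. They are sampled without replacement, so their joint law is within total variation distance $(L^2+L|h|)/m'$ of independent uniform signs. Replace them by such signs. The entries of $v$ and $v'$ at these positions then become independent uniform signs. At an exceptional position at most one of the two entries is nonzero, and it carries its own uniform sign. So $U_i$ and $U'_i$ become independent and symmetric. If $i$ is clean, they also become uniform on $[-1,1]$. In each case listed in b) the expectation becomes zero, which proves the claim.

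Put $S(f,g)=\sum_{i\in\Omega}f(U_i)g(U'_i)$. By a) and b),
\begin{equation}\label{eq:S}
S(f,g)\lesssim
\begin{cases}
|h|+\sqrt n&\text{if $f$ or $g$ is odd},\\
|h|+\sqrt n+z&\text{if $f$ or $g$ has integral zero}.
\end{cases}
\end{equation}

\emph{Step 3: the term $K$.} For $0<|u|<2$ we have $\sgn u-u=\sum_{k\ge1}\frac{2}{\pi k}\sin\pi ku$. This periodic function is linear between even integers. Averaging it over $[u-\theta,u+\theta]$, with $\theta=n^{-A-4}$, therefore leaves it unchanged when $u$ is farther than $\theta$ from $2\mathbb Z$. The averaged series has coefficients
\[
\gamma_k=\frac{2}{\pi k}\cdot\frac{\sin\pi k\theta}{\pi k\theta},\qquad\sum_{k\ge1}|\gamma_k|=O(\log n).
\]
Set $\gamma_0=1$, $f_0(s)=s$ and $g_0(s)=1$. For $k\ge1$ set $f_k(s)=\sin\pi ks$ and $g_k(s)=\cos\pi ks$. For $s,t\in(-1,1)$ with $s-t$ farther than $\theta$ from $2\mathbb Z$,
\[
\sgn(s-t)=\sum_{k\ge0}\gamma_k\big(f_k(s)g_k(t)-g_k(s)f_k(t)\big).
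\]
Each difference $U^c_i-U^c_{i'}$, with $i\ne i'$, has density at most $2^L$. So with probability $1-O(n^{A+2}2^L\theta)=1-o(1)$, the expansion applies to all these differences for all words at once. On this event $K$ equals
\[
\tilde K=\sum_{k,l\ge0}\gamma_k\gamma_l\big[S(f_k,f_l)S(g_k,g_l)-S(f_k,g_l)S(g_k,f_l)\big].
\]
Every $f_k$ is odd, and $g_k$ has integral zero for $k\ge1$. By~\eqref{eq:S}, each product of two sums in $\tilde K$ is $\lesssim(|h|+\sqrt n)(|h|+\sqrt n+z)$, except for $S(f_0,f_0)S(g_0,g_0)=m\ip{U,U'}$. By~\eqref{eq:iso} and Hoeffding's inequality,
\[
\ip{U,U'}-\frac h3=-\frac{4^{-L}h}{3}+2^{-L}\big(\ip{Rv,\xi'}+\ip{\xi,U'}\big)\lesssim1.
\]
Minkowski's inequality now gives
\[
\tilde K-mh/3\lesssim(|h|+\sqrt n)(|h|+\sqrt n+z).
\]

\emph{Step 4: the inserted symbols.} If $i^{(1)}$ is not exceptional, the leading term determines the sign, so $\sgn U_i=v(i^{(1)})$ and $\sgn U'_i=v'(i^{(1)})$. These symbols contribute exactly $h$ to $T$. Applying a) and b) to the remaining symbols, at most $2z$ in number, gives $T\lesssim|h|+\sqrt z$.

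Finally, generate the orders of the inserted symbols by sorting $2p$ independent uniform numbers. Changing one of them changes $K_0$ by at most $2p$, and $\mathbb EK_0=0$. Hence $K_0\lesssim p^{3/2}$.

Substitute these estimates and $m=n-p$ into~\eqref{eq:split}. With probability $1-o(1)$, inequality~\eqref{eq:transfer} holds for all pairs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $\eta=(\log m)^{-C_0-1}$. By Lemma~\ref{lem:bessel}, each word has inner product at most $-\eta m$ with at most $2/\eta^2$ others. Greedily choose a subcode with no such pair, of size at least $\#\C/(1+2/\eta^2)$. Let $4^{L-1}<m\le4^L$, and pad the words with zeros up to the least multiple $n\ge m$ of $2^L$. Then $n\le4^L$, and Theorem~\ref{thm:transfer} applies with $p=0$ and $z\le2\sqrt m$. For $-\eta m<h\le h_0$ its error is $o(n|h|+nh_0)$, which gives the stated gap.
\end{proof}

\subsection{Technical Lemmas~\ref{lem:comb} and~\ref{lem:words}}

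\begin{proof}[Proof of Lemma~\ref{lem:comb}]
By~\cite{CFWZ}, the set $\{1,\dots,n-1\}$ can be partitioned into classes with any prescribed integer sums, provided these total $N$ and each is at least $n-1$. Since $N/m\ge n-1$, we may take $m$ classes, each with sum $\lfloor N/m\rfloor$ or $\lfloor N/m\rfloor+1$. Let $a(i)$ be the class of $i$.

Start with the list consisting of the symbol $1$. For $i=1,\dots,n-1$, add the symbol $i+1$ at the right or left end according to the sign of $c(a(i))$. The pairs formed by $i+1$ with smaller symbols contribute $i\,c(a(i))\,c'(a(i))$ to $N\tau$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
Consider the additive group of $q^4$ functions $\F_{q^2}\to\F_q$ given by
\[
f(u)=bu^{q+1}+au+(au)^q+c,\qquad a\in\F_{q^2},\quad b,c\in\F_q.
\]
If $b\ne0$, then $f(u)=b(u+a^q/b)^{q+1}+c_f$ for some $c_f\in\F_q$. So $f$ takes the value $c_f$ once and every other value $q+1$ times. If $b=0$ and $a\neq0$, it takes every value $q$ times. Otherwise it is constant.

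i) Let $\chi$ be the quadratic character of $\F_q$, with $\chi(0)=0$. Assign to $f$ the word $(\chi(t+f(u)))_{u\in\F_{q^2},\,t\in\F_q}$, which has $q^2$ zeros. The sum $\sum_t\chi(t+s)\chi(t+s')$ is $q-1$ if $s=s'$, and $-1$ otherwise. So the words of $f\ne f'$ have inner product $q\ell-q^2$, where $\ell\in\{q+1,q,1,0\}$ is the number of zeros of $f-f'$.

ii) Let $\psi$ be a nontrivial additive character of $\F_q$, and $T$ an additive subgroup of order $r$. Assign to $f$ the word $(\psi(tf(u)))_{u\in\F_{q^2},\,t\in T\setminus\{0\}}$. This is a homomorphism into $\{\pm1\}^{q^2(r-1)}$, so it suffices to compute coordinate sums. Put $\Psi(s)=\sum_{t\in T\setminus\{0\}}\psi(ts)$, which is $r-1$ for $q/r$ values of $s$, and $-1$ otherwise. In the three cases above, the coordinate sum is $-q\Psi(c_f)$, $0$ and $q^2\Psi(c)$, respectively. It is at most $q$, except for $q/r$ constant functions, which give the all-ones word. The image therefore has $q^3r$ words with the required inner products.
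\end{proof}

\subsection{Main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Propositions~\ref{pro:linear} and~\ref{pro:cubic}. For the latter, note that $1-j^2/\sigma^2\ge\alpha$ and $(n+6j)^2/(4j)=(9+o(1))j$ in the second range. For the lower bounds we give three constructions.

\emph{Any $j\ge0$.} Choose $2^k\in(n/4,n/2]$. The binary simplex code has $2^k$ words of length $m=2^k-1$, with pairwise inner products $-1$. Lemma~\ref{lem:comb} turns it into a code with $\tau<0$ on distinct pairs. So $\mu_j\ge n/4$.

\emph{The range $(1+\alpha)n^{4/3}/6\le j\le13n^{4/3}$.} Let $q$ be the largest prime with $q^3\le n-2\sqrt n$. For all large $x$ there is a prime in $[x-x^{0.525},x]$, see~\cite{BHP}. Hence $n-q^3=O(n^{0.85})$. Pad the words of Lemma~\ref{lem:words} i) with fewer than $2\sqrt n$ zeros, so that their length is a multiple of $2^L$. Apply Theorem~\ref{thm:transfer}, with $z=O(n^{2/3})$ and $p=O(n^{0.85})$.

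For $h\in\{0,q\}$, the bracket in~\eqref{eq:transfer} is $O(n^{7/6}+n^{1.275})$, so the distance is at least $N/2-(1+o(1))n^{4/3}/6$. For $h\in\{q-q^2,-q^2\}$, the bracket is $O(n^{1.52})$ while $-nh/6\sim n^{5/3}/6$, so the distance exceeds $N/2$. We obtain a code with gap $j$ and $q^4=(1-o(1))n^{4/3}\ge j/64$ words.

\emph{The range $13n^{4/3}\le j\le n^{3/2}/6$.} Choose powers of two $q,r$ with
\[
j/(16n)<q\le j/(8n),\qquad n/4<q^2r\le n/2.
\]
Then $q^2\le n/2304$ and $q^3>n/2$, so $2\le r\le q$. The code of Lemma~\ref{lem:words} ii) has length $m\in(n/8,n/2]$. Lemma~\ref{lem:comb} maps it to a code with $N\tau\le4nq+n/2\le2j$ on distinct pairs. This code has gap $j$, and $q^3r>qn/4>j/64$ words.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
For $j\ge n/6$, Proposition~\ref{pro:cubic} gives $\vartheta_j\le36j/\alpha$. Monotonicity gives $\vartheta_j\le6n/\alpha$ for smaller $j$.

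For the lower bound it suffices to show $\vartheta_j\ge\max(n/4,j/64)$. The codes in the preceding proof give this unless $16n\le j\le n^{4/3}$. In that range, choose multiples $m,h$ of $4$ with
\[
n/4<m\le n/2,\qquad j/(4n)\le h\le j/(2n).
\]
Then $4\le h\le m^{1/3}$. We construct a nonnegative positive definite function on the group $\{\pm1\}^m$.

Call a word \emph{even} if it has an even number of entries $-1$. Let $P_0$ be the unit mass at the all-ones word. Let $P_1$ be the uniform distribution on words with coordinate sum $h$, all of which are even. Let $P_2$ be obtained from independent signs of mean $-1/h$, by conditioning on evenness and then discarding the words with positive sum. By Hoeffding's inequality, the discarded mass is at most $2\exp(-m^{1/3}/2)$. Put
\[
g=P_0+\frac{mh}{2}\Big(P_1+\frac{h^2}{m}P_2\Big).
\]
Let $\hat g_k=\sum_cg(c)c_1\cdots c_k$, and let $\beta_k$ be the same coefficient of $P_1$. By symmetry, the $\hat g_k$ are all the Fourier coefficients of $g$. Evenness gives $\hat g_k=\hat g_{m-k}$. Uniformly for $1\le k\le m/2$,
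\[
\hat g_k=1+\frac{mh}{2}\Big(\beta_k+\frac{h^2}{m}\Big(-\frac1h\Big)^k\Big)+o(1).
\]
Direct computation gives
\[
\beta_1=\frac hm,\qquad\beta_2=\frac{h^2-m}{m(m-1)}\ge-\frac1m,\qquad\beta_3=\frac{h(h^2-3m+2)}{m(m-1)(m-2)}.
\]
Parseval's identity gives $\binom mk\beta_k^2\le2^m/\binom{m}{(m-h)/2}=O(\sqrt m)$, so $\beta_k=O(m^{-7/4})$ for $4\le k\le m/2$. It follows that $\hat g_k\ge1-o(1)$ for $k=1,2$, and $\hat g_k\ge1/2-o(1)$ for $3\le k\le m/2$. Since also $\hat g_0>0$, the matrix $(g(cc'))_{c,c'}$ is PSD.

Let $\phi$ be the map of Lemma~\ref{lem:comb}. If $c\ne c'$ and $g(cc')>0$, then $\ip{c,c'}\le h$, so $N\tau(\phi(c),\phi(c'))\le2nh+n/2\le2j$. Any $F$ feasible in Definition~\ref{def:sdp}, with diagonal entry $F_0$, therefore satisfies
\[
0\le\sum_{c,c'}g(cc')\big(F(\phi(c),\phi(c'))-1\big)\le2^m(F_0-\hat g_0).
\]
Hence $\vartheta_j\ge\hat g_0\ge mh/2\ge j/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kerdock}]
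For $n/6\le j<\sigma$, Proposition~\ref{pro:cubic} gives $\mu_j\le36j/(1-j/\sigma)\le n^2/|\nu|$. For smaller $j$ we have $\mu_j=O(n)$. This proves i). The upper bounds in ii) and iii) are Proposition~\ref{pro:quad}.

For $n=4^k$ with $k\ge2$, the Kerdock code has length $n$, size $n^2$ and minimum Hamming distance $(n-\sqrt n)/2$, and is closed under complementation, see~\cite{Ker} and~\cite[Ch.~15]{MS}. Taking one word from each complementary pair gives $n^2/2$ words in $\{\pm1\}^n$ with $|h|\le\sqrt n$ on distinct pairs. Theorem~\ref{thm:transfer}, with $m=n$ and $z=p=0$, maps them to permutations whose pairwise distances satisfy
\[
|\dist-N/2|\le n^{3/2}/6+4n(\log n)^{C_0}\le\sigma+n(\log n)^{C_0+1}.
\]
Since this estimate is two-sided, we may add all the reversals. The result is a code with $n^2$ words, closed under reversal, with gap $\sigma+n(\log n)^C$ for $C=C_0+1$. This gives the lower bounds in ii) and iii).
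\end{proof}

\end{document}
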